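\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Tensor PCA Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Template Search without Covering:\\ Trading Noise for Computation on Every Lipschitz Signal Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matched filtering and template optimization (TpopT) find a signal from a $d$-dimensional family in Gaussian noise. Both begin by covering the family, so their guarantees cost $e^{\Omega(d)}$ in time and storage. We show that covering is unnecessary for typical signals. Consider any family that is an $L$-Lipschitz image of a Gaussian prior of unit scale. Signals of energy above $L^2/(k+1)$ can be detected at cost $\exp(\tilde O(\ell))$ once the squared signal-to-noise ratio exceeds $C\ell(d/\ell)^{k/2}$, whatever the ambient dimension. For even $k$, at the same cost and noise level up to a logarithm, a convex program estimates the signal with mean squared error $L^2/(k+1)+\eps$. In particular, time, storage and training data can all be polynomial in $d$. The exponent and the constant $L^2/(k+1)$ are optimal under the standard hypothesis on tensor PCA, which is therefore the hardest Lipschitz family. We also give a nonparametric method for manifolds of nonnegative Ricci curvature and bounded diameter. At noise of order $d^{-1/2}$ it reaches any fixed accuracy from one initialization and $O(e^{\beta d})$ unlabeled examples, for every $\beta>0$.
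\end{abstract}

\section{Introduction}

Many measurements contain a signal that is determined by a small number $d$ of parameters and recorded in a large number $D$ of noisy coordinates. The standard way to find it is \emph{matched filtering} (MF), which correlates the data with a bank of templates covering the signal family. Gravitational wave searches are built on this method \cite{owen}. A cover at radius $r$ has size proportional to $r^{-d}$.

Yan et al.\ \cite{tpopt} replace the fine cover by gradient descent from a coarse one. For a manifold of curvature $\kappa$ and noise $\sigma\lesssim 1/(\kappa\sqrt d)$, their method TpopT has cost proportional to $\kappa^d\log(1/\kappa r)$. They identify exponential storage as its main limitation, and they raise the possibility that smoothing removes the exponential dependence on $d$. The later mixed-order method of Wang et al.\ \cite{traversal} still has an $e^{cd}$ term in its test time. Approximate nearest neighbor search \cite{him} is fast, but it stores a cover, and its guarantee degrades with $\sigma\sqrt D$. Efficient recovery is known for special generative priors, such as random networks \cite{aubin,cocola}, while inverting a general generator is hard \cite{keles}. We know of no earlier guarantee for arbitrary Lipschitz families that has cost $e^{o(d)}$ at noise near $d^{-1/2}$, or that identifies the noise level permitting polynomial cost.

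Our starting point is that no single template has to be close to the signal. In high intrinsic dimension, a typical signal is weakly correlated with many distant templates, and smoothing gives a lower bound on these correlations. They can be pooled for detection and combined linearly for estimation. The contributions are the following.
\begin{itemize}
\item A tradeoff between noise and total cost that holds for every Lipschitz family, with no assumption on curvature or injectivity. It runs from polynomial cost to cost $e^{\beta d}$ with arbitrarily small $\beta$ (Theorem \ref{thm:main}).
\item A matching conditional lower bound. It determines the computational limit of detection for every $k\ge 2$, and of estimation for even $k$ (Theorem \ref{thm:lower} and Corollary \ref{cor}).
\item A version for Riemannian manifolds that uses only unlabeled examples (Theorem \ref{thm:manifold}).
\end{itemize}

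The curve $\ell(d/\ell)^{k/2}$ is known for one family, the rank-one tensors \cite{bgl,rrs,wem,hastings}. The algorithms for that case rely on the noise being independent across tensor entries. A general family induces an arbitrary covariance, and we show that this never makes the problem harder. We use several earlier ideas: Hermite truncation \cite{kos}, denoising by projection onto a convex relaxation \cite{cj}, the symmetric lift of a tensor \cite{wem,hastings}, and the reweighting of such lifts in semirandom refutation \cite{hkm}. Projection onto a convex hull was recently applied to manifold denoising by Fefferman et al.\ \cite{fefferman}.

\section{Problem Formulation and Methods}\label{sec:methods}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. An \emph{$L$-family} is a map $s:\R^d\to\R^D$ with
\begin{equation}
\|s(\xi)\|\le 1,\qquad \|s(\xi)-s(\xi')\|\le L\,\|\xi-\xi'\|/\sqrt d .
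\end{equation}
Typical parameters are about $\sqrt{2d}$ apart, so $L$ measures the diameter of the search region. For example, a $1$-Lipschitz map from a cube of diameter $R$ into the unit ball, with the uniform prior, becomes an $R/\sqrt{2\pi}$-family after composition with the Gaussian distribution function. We observe
\begin{equation}\label{eq:model}
x=y\,s(\xi)+\sigma z,\qquad \xi\sim\gamma,\quad z\sim\mathcal N(0,I_D),\quad y\in\{0,1\}.
\end{equation}
\emph{Detection} asks for $y$. \emph{Estimation} asks for $s(\xi)$ when $y=1$. Probabilities and expectations include $\xi$, the noise and the training examples. \emph{Cost} counts arithmetic operations and stored numbers. Both methods below have an integer parameter $\ell\le d$ that controls the cost, and a small constant $\eta>0$. We write $n=d/\ell$.

\paragraph{Pooled Matched Filtering.} Let $j$ be the largest even integer at most $\ell$. Read through examples $s(\xi)$, and add an example $s$ to the current bank $s_1,\dots,s_t$ whenever
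\begin{equation}\label{eq:accept}
\textstyle\sum_{i\le t}\ip{s_i}{s}^j\le 1 .
\end{equation}
Stop when the bank has $T$ members or $\lceil T/\eta^2\rceil$ examples have been read. This is stochastic template placement \cite{harry} with the acceptance rule of a kernel perceptron \cite{novikoff}. At test time, draw $A$ uniformly from $[0,1]$ and $z'\sim\mathcal N(0,I_D)$, and compute
\begin{equation}\label{eq:stat}
\tilde x=Ax/\sigma+\sqrt{1-A^2}\,z',\qquad
F(\tilde x)=\sum_i\|s_i\|^j\,\mathrm{He}_j\!\left(\frac{\ip{s_i}{\tilde x}}{\|s_i\|}\right).
\end{equation}
Here $\mathrm{He}_j$ is the monic Hermite polynomial, and a zero template contributes zero. Declare $y=1$ if $|F|>\tau=\sqrt{3T\,j!/\eta}$.

\paragraph{Template Optimization over an Envelope.} For a compact convex set $K\ni0$, run the Frank--Wolfe iteration from the single initialization $h^0=0$:
\begin{equation}\label{eq:fw}
h^{t+1}=h^t+\tfrac{2}{t+2}\Bigl(\arg\max_{h\in K}\ip{h}{x-h^t}-h^t\Bigr).
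\end{equation}
Each step optimizes a template against the residual. The set $K$ should nearly contain the signals, have small Gaussian width, and make this step easy.

Let $k=2m\le\ell$. Let $g=(g_1,\dots,g_D)$ be a polynomial approximation of $s$ of degree at most $k$, with $\E\|g\|^2\le1$. Put $V=\R^{1+d}$ and $v(\xi)=(1,\xi/\sqrt d)$. Let $G_a$ be the symmetric $k$-linear form on $V$ with $G_a[v(\xi)^{\otimes k}]=g_a(\xi)$, viewed as a symmetric matrix on $V^{\otimes m}$. For an $m$-subset $I$ of $\{1,\dots,\ell\}$, let $G_a^I$ apply this matrix to the factors $I$ of $V^{\otimes\ell}$. Define
\begin{equation}
H_a=\binom{\ell}{m}^{-1}\sum_{|I|=m}G_a^I,\qquad W=\sum_{a=1}^D H_a^2 .
\end{equation}
These operators preserve the symmetric subspace of $V^{\otimes \ell}$, and we restrict them to it. Its dimension is $Q=\binom{d+\ell}{\ell}$. With $b=(2/\eta)^m$ and $\nu=\eta^{-1}(1+8mn/\eta)^m$, set
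\begin{equation}\label{eq:K}
\Omega=\frac{\mathrm{Id}}{2b}+\frac{W}{2\nu},\qquad
K=\conv\bigl\{(\psi^{\mathrm T}H_a\psi)_{a=1}^D:\ \psi^{\mathrm T}\Omega\psi\le1\bigr\}.
\end{equation}
Maximizing a linear function over $K$ amounts to maximizing a Rayleigh quotient, which has no spurious local maxima.

\section{Theory: Efficiency Gains over Covering}

\begin{theorem}\label{thm:main}
Fix $L>0$, an integer $k\ge2$ and $\eps\in(0,1)$. There is a constant $C=C(L,k,\eps)$ such that the following holds for every $L$-family, every $D$ and every integer $\ell$ with $C\le\ell\le d$. Put $N_\ell=\exp\bigl(C\ell\log(ed/\ell)\bigr)$.

If $\E\|s\|^2\ge L^2/(k+1)+\eps$ and $\sigma^{-2}\ge C\ell(d/\ell)^{k/2}$, then pooled matched filtering satisfies
\begin{equation}\label{eq:detect}
\mathbb P(\text{false alarm})\le\eps,\qquad \mathbb P(\text{miss})\le\eps .
\end{equation}
It is trained on at most $N_\ell$ unlabeled examples and has cost $O(DN_\ell)$.

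If $k$ is even and $\sigma^{-2}\ge C\ell(d/\ell)^{k/2}\log(ed/\ell)$, then iteration \eqref{eq:fw} over the envelope \eqref{eq:K} returns $\hat s$ with
\begin{equation}\label{eq:estimate}
\E\|\hat s-s(\xi)\|^2\le \frac{L^2}{k+1}+\eps .
\end{equation}
It is trained on $Cd^k$ pairs $(\xi,s(\xi))$, keeps $O(Dd^k)$ numbers between inputs, and has cost $O(Dd^k+N_\ell)$.
\end{theorem}

The lower bound uses the following hypothesis. It is the tradeoff conjectured in \cite{wem}, and it is supported by the low-degree lower bound of \cite{kwb}. We state it for algorithms that may store precomputed data.

\begin{hypothesis}
Fix $q\ge3$, $\delta\in(0,1)$ and $\alpha<\delta+q(1-\delta)/2$. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $Z$ be an order-$q$ tensor with independent standard Gaussian entries. If $\lambda^2\le d^\alpha$, no algorithm of cost $\exp(d^\delta)$ distinguishes $\lambda u^{\otimes q}+Z$ from $Z$ with both error probabilities tending to zero.
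\end{hypothesis}

\begin{theorem}\label{thm:lower}
Assume the hypothesis. Fix $q\ge3$, $L^2\le q$, $\delta\in(0,1)$ and $0\le\alpha<\delta+q(1-\delta)/2$, and let $\sigma^{-2}=d^\alpha$. There are $L$-families with $D=d^q$ and $\E\|s\|^2\to L^2/q$ such that, for every $\eps>0$, no algorithm of cost $\exp(d^\delta)$ achieves either of the following for all large $d$: detection with error probabilities summing to at most $1-\eps$, or estimation with mean squared error at most $L^2/q-\eps$.
\end{theorem}

\paragraph{Interpretation: The Computational Limit of Template Search.} Take $\ell=\lceil d^{\delta'}\rceil$ in Theorem \ref{thm:main}, with $\delta'$ slightly below $\delta$, and take $q=k+1$ in Theorem \ref{thm:lower}. The two bounds then meet.

\begin{corollary}\label{cor}
Assume the hypothesis. Let $\sigma^{-2}=d^\alpha$, and allow cost $D\exp(d^\delta)$ with $\delta\in(0,1)$. Suppose that
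\[
k<\frac{2(\alpha-\delta)}{1-\delta}<k+1
\]
for an integer $k\ge2$ with $L^2<k+1$. As $d\to\infty$, the least energy above which every $L$-family can be detected is $L^2/(k+1)$. If $k$ is even, the least mean squared error attainable for every $L$-family is also $L^2/(k+1)$.
\end{corollary}

For odd $k$ the least error lies between $L^2/(k+1)$ and $L^2/k$, and we do not determine it.

\paragraph{Implications on Complexity.} Fix a target error $r^2$ and an even $k$ with $k+1>L^2/r^2$. With constant $\ell$, the test time, storage and training set are all polynomial in $d$, provided $\sigma\le c\,d^{-k/4}/\sqrt{\log d}$. Projecting onto a linear reduced basis, as in \cite{field}, also has polynomial cost, but the span of $g$ can have dimension of order $d^k$, so that argument requires $\sigma\lesssim d^{-k/2}$. With $\ell$ a small multiple of $d$, the noise may be as large as $c/\sqrt d$, which is the order allowed in \cite{tpopt}. The dependence of the cost on $d$ then changes from
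\begin{equation}
T_{\rm MF}\propto r^{-d},\qquad T_{\rm TpopT}\propto\kappa^d\log(1/\kappa r)\qquad\text{to}\qquad T\propto e^{\beta d}
\end{equation}
for any $\beta>0$. The price is a constant factor in the noise level, depending on $L$, $r$ and $\beta$.

\paragraph{Proof Ideas.} A Lipschitz family has energy at most $L^2/(k+1)$ in Hermite degrees above $k$. Hence templates whose parameters have correlation $\theta$ have average match $\gtrsim\theta^k$, a form of noise stability familiar from \cite{owz}. A random bank of size $e^{O(\theta^2d)}$ contains such templates, and the statistic \eqref{eq:stat} pools them. For estimation, each parameter $\xi$ gives a vector $\psi_\xi$ with $\psi_\xi^{\mathrm T}H_a\psi_\xi=g_a(\xi)$. The operator $W$ may have a very large norm, but $\psi_\xi^{\mathrm T}W\psi_\xi=O(n^{k/2})$ for typical $\xi$. Imposing this as a constraint makes the width of $K$ small, regardless of the covariance of $g$.

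\section{Nonparametric Template Optimization via Smoothing and Extrapolation}

The envelope \eqref{eq:K} needs a parameterization and labeled examples. At noise of order $d^{-1/2}$ we can do without both. Let $M$ be a compact connected $d$-dimensional Riemannian manifold with nonnegative Ricci curvature, diameter at most $R$, and empty or convex boundary. Let $s$ be a $1$-Lipschitz map from $M$ into the unit ball of $\R^D$, and draw $\xi$ in \eqref{eq:model} from the normalized volume $\mu$. For instance, $M$ may be the signal manifold itself, or a smooth convex parameter domain.

\begin{theorem}\label{thm:manifold}
Fix $\beta,\eps\in(0,1)$, and put
\[
B=9^{\lceil 4R^2/(\beta\eps)\rceil},\qquad N=\lceil 8B^2e^{\beta d}/\eps\rceil .
\]
Draw $N$ independent examples $s_1,\dots,s_N$ from the family, and let $K=2B\conv\{\pm s_1,\dots,\pm s_N\}$. If $\sigma\le\eps/(16B\sqrt{2\log 2N})$ and $t\ge512B^2/\eps$, then iteration \eqref{eq:fw} satisfies
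\begin{equation}\label{eq:manifold}
\E\|h^t-s(\xi)\|^2\le\eps .
\end{equation}
\end{theorem}

The noise condition has the form $\sigma\le c(R,\beta,\eps)/\sqrt d$. Each step is one pass of matched filtering on the residual, and the number of steps does not depend on $d$. The total cost is therefore $O(De^{\beta d})$. The extrinsic curvature $\kappa$ plays no role.

\paragraph{Undoing the Smoothing.} A signal that has been smoothed by the heat kernel is close to an average of templates from a small random bank. The signal itself is close to a signed combination of several smoothed copies, whose coefficients do not depend on $d$. Dilating the hull by $2B$ makes room for this combination. The algorithm never computes the heat kernel.

\section{Discussion and Limitations}

For typical signals and fixed accuracy, the exponential cost of template search can be removed. What remains is the tradeoff between noise and computation already present in tensor PCA.

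Our guarantees differ from those of \cite{tpopt} in two ways. First, they are averages over the prior. This restriction matters: any $e^{cd}$ unit vectors lie in the range of a $2$-family. To see this, assign them to parameters at mutual distance at least $\sqrt d$, extend by Kirszbraun's theorem, and project onto the unit ball. Second, we estimate the signal to a fixed accuracy. We do not recover $\xi$, and we do not reach the statistical precision $\sigma\sqrt d$.

The constants grow quickly with $L/r$. The results describe scaling in $d$, and they do not promise savings for present searches with few parameters and very large diameter. We report no experiments, and we do not analyze the particular smoothed iteration used in \cite{tpopt}. The lower bound is conditional, whereas Theorems \ref{thm:main} and \ref{thm:manifold} are not. Estimation at odd $k$ remains open.

\appendix

\section{Overview}

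Sections \ref{app:detect} and \ref{app:estimate} prove the two parts of Theorem \ref{thm:main}. Section \ref{app:manifold} proves Theorem \ref{thm:manifold}, and Section \ref{app:lower} proves Theorem \ref{thm:lower}. In the proof of Theorem \ref{thm:main}, the constants $C$ and $c$ depend only on $L,k,\eps$.

Write $\|f\|_\gamma^2=\E\|f(\xi)\|^2$. Let $f^{(i)}$ be the part of $f$ of Hermite degree $i$, and let $f^{\le k}=\sum_{i\le k}f^{(i)}$. We use two standard identities. First,
\begin{equation}\label{eq:deriv}
\E\|\nabla^jf\|_F^2=\sum_{i\ge j}\frac{i!}{(i-j)!}\,\|f^{(i)}\|_\gamma^2 .
\end{equation}
Second, the operator $U_\theta f(\xi)=\E_{\xi'} f(\theta\xi+\sqrt{1-\theta^2}\,\xi')$ multiplies $f^{(i)}$ by $\theta^i$. An $L$-family has $\|\nabla s\|_F^2\le L^2$ almost everywhere, so \eqref{eq:deriv} with $j=1$ gives
\begin{equation}\label{eq:tail}
\|s-s^{\le k}\|_\gamma^2\le L^2/(k+1).
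\end{equation}

\section{Proof of Result \eqref{eq:detect}}\label{app:detect}

Set $\eta=\eps/4$, and define
\[
\theta^2=\frac{j}{2d},\qquad \rho=\Bigl(\frac{\eta^2\eps^2\theta^k}{4e}\Bigr)^{j/2},\qquad T=\Bigl\lceil\frac{9}{\eta\rho^2}\Bigr\rceil .
\]
Since $\ell/2\le j\le\ell$, the bank size, the number of examples and the cost obey the stated bounds.

\paragraph{The bank.} Put $\phi(\xi)=s(\xi)^{\otimes j}$. Let $w_t=\sum_{i\le t}s_i^{\otimes j}$, and let $\mathcal A_t=\{\xi:\ip{w_t}{\phi(\xi)}\le1\}$ be the set of parameters that rule \eqref{eq:accept} would accept. The rule gives $\|w_{t+1}\|^2\le\|w_t\|^2+3$, so
\begin{equation}\label{eq:w}
\|w_t\|^2\le3t .
\end{equation}
Call the bank \emph{good} if $\gamma(\mathcal A_t)<\eta$. Because $j$ is even, the sets $\mathcal A_t$ decrease, and a good bank stays good. We show that the final bank is good with probability at least $1-2\eta$.

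Run the rule on an infinite stream of examples until the first size $t^*$ at which the bank is good. For $t\le t^*$, the parameter of $s_t$ has conditional density $f_t=\mathbf 1_{\mathcal A_{t-1}}/\gamma(\mathcal A_{t-1})\le1/\eta$, given the earlier templates. The martingale
\[
X=\sum_{t\le\min(T,t^*)}\Bigl(s_t^{\otimes j}-\int f_t\phi\,d\gamma\Bigr)
\]
satisfies $\E\|X\|^2\le T$. If $t^*\ge T$, Lemma \ref{lem:moment} applied to $f=T^{-1}\sum_{t\le T}f_t$ gives $\|w_T-X\|\ge T\rho\ge3\sqrt{T/\eta}$. By \eqref{eq:w}, this forces $\|X\|\ge\sqrt{T/\eta}$, which has probability at most $\eta$.

While the bank is not good, each example is accepted with probability at least $\eta$. So $\min(T,t^*)$ acceptances take at most $T/\eta$ examples on average. They take more than $T/\eta^2$ with probability at most $\eta$. This proves the claim.

\paragraph{False alarms.} Fix the bank, and let $w$ be its final vector. If $y=0$, then $\tilde x$ is standard Gaussian. For unit vectors $u,u'$ we have $\E\,\mathrm{He}_j(\ip u{\tilde x})\mathrm{He}_j(\ip{u'}{\tilde x})=j!\ip u{u'}^j$. Hence $\E F^2=j!\,\|w\|^2\le3T\,j!$, and $\mathbb P(|F|>\tau)\le\eta$.

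\paragraph{Misses.} If $y=1$, then $\tilde x=As(\xi)/\sigma+\tilde z$, where $\tilde z=Az+\sqrt{1-A^2}\,z'$ is standard Gaussian and independent of $(A,\xi)$. Given the bank, $\xi$ and $\tilde z$, the statistic $F$ is a polynomial in $A$. Its coefficient of $A^j$ is $\sigma^{-j}\ip w{\phi(\xi)}$. If the bank is good, this exceeds $\sigma^{-j}$ except for a set of $\xi$ of measure less than $\eta$.

P\'olya's inequality \cite{az} states that, for a monic real polynomial $P$ of degree $j$ and $t>0$, the set $\{a\in\R:|P(a)|\le t^j\}$ has length at most $4t$. The miss probability is therefore at most $3\eta+4\sigma\tau^{1/j}$. Finally,
\[
\tau^{2/j}\le\bigl(30\,j!\,\eta^{-2}\rho^{-2}\bigr)^{1/j}\le Cj\theta^{-k}\le C\ell(d/\ell)^{k/2}.
\]
So the noise condition gives $4\sigma\tau^{1/j}\le\eta$, once its constant is large enough. \qed

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:moment}
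Suppose $\E\|s\|^2\ge L^2/(k+1)+\eps$ and $d\ge C$. Every probability density $f\le1/\eta$ with respect to $\gamma$ satisfies $\|\int f\phi\,d\gamma\|\ge\rho$.
\end{lemma}

\begin{proof}
Let $Y=\ip{s}{s^{\le k}}$. By \eqref{eq:tail}, $\E Y=\|s^{\le k}\|_\gamma^2\ge\eps$. We first show that $Y$ is concentrated.

Put $\zeta=\eps\sqrt\eta/4$. By the Weierstrass theorem, there is a polynomial $P$, depending only on $k$ and $\zeta$, such that $|P(2^{-i})-\mathbf 1\{i\le k\}|\le\zeta$ for all $i\ge0$. Let $B_0$ be the sum of the absolute values of its coefficients, and let $\tilde g=P(U_{1/2})s$. Then $\|\tilde g-s^{\le k}\|_\gamma\le\zeta$. Also, $\tilde g$ is bounded by $B_0$ and is $B_0L/\sqrt d$-Lipschitz. Thus $\ip s{\tilde g}$ is $2B_0L/\sqrt d$-Lipschitz. By the Gaussian Poincar\'e inequality, $Y$ has standard deviation at most $\zeta+2B_0L/\sqrt d\le2\zeta$.

Since $\|f\|_\gamma\le\eta^{-1/2}$, it follows that $\E[fY]\ge\eps/2$. On the other hand, $\E[fY]=\E\ip{(fs)^{\le k}}{s^{\le k}}$ and $\|s^{\le k}\|_\gamma\le1$. Hence $\|(fs)^{\le k}\|_\gamma\ge\eps/2$.

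Let $p(\xi,\xi')$ be the density of a $\theta$-correlated Gaussian pair with respect to $\gamma\otimes\gamma$. Below, expectations and norms are under $\gamma\otimes\gamma$, and primes denote evaluation at $\xi'$. We have
\[
\E\bigl[p\,ff'\ip s{s'}\bigr]=\sum_i\theta^i\|(fs)^{(i)}\|_\gamma^2\ge\theta^k\eps^2/4 .
\]
Mehler's formula gives $\E p^2=(1-\theta^2)^{-d}\le e^j$, because $\theta^2\le1/2$. Let $j'=j/(j-1)$. Interpolating between $L^1$ and $L^2$ gives $\|p\|_{j'}\le(\E p^2)^{1/j}\le e$. H\"older's inequality with weight $ff'\le\eta^{-2}$ now yields
\[
\theta^k\eps^2/4\le\bigl(\E[ff'\ip s{s'}^j]\bigr)^{1/j}\cdot e\,\eta^{-2}.
\]
The expectation on the right equals $\|\int f\phi\,d\gamma\|^2$, which proves the lemma.
\end{proof}

\section{Proof of Result \eqref{eq:estimate}}\label{app:estimate}

Set $\eta=\eps/5$ and $p=\binom{d+k}{k}$.

\paragraph{Training.} Estimate the $p$ vector coefficients of $s^{\le k}$ in the orthonormal Hermite basis by empirical means over $\lceil p/\eta\rceil$ examples. Since $\|s\|\le1$, each coefficient has mean squared error at most $\eta/p$. If the resulting polynomial has norm above $1$, rescale it to norm $1$. This does not increase its distance from $s^{\le k}$. Call the result $g$. By orthogonality and \eqref{eq:tail},
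\[
\E\|s-g\|_\gamma^2\le L^2/(k+1)+\eta .
\]

\paragraph{Error.} Fix $g$. By Lemma \ref{lem:contain}, $g(\xi)\in K$ with probability at least $1-2\eta$. In every case $\dist(s(\xi),K)\le1$, because $0\in K$. Lemmas \ref{lem:width} and \ref{lem:fw} therefore give
\[
\E\|h^t-s(\xi)\|^2\le\frac{L^2}{k+1}+3\eta+4\sigma\sqrt{2b\nu\log(1+Q)}+\frac{128\,b\nu}{t}.
\]
Here $b\le C$, $\nu\le Cn^{k/2}$ and $\log(1+Q)\le C\ell\log(en)$. The noise condition makes the third term at most $\eta$. Taking $t=\lceil128b\nu/\eta\rceil$ does the same for the last term.

\paragraph{Cost.} The set $K$ lies in the span of the coefficients of $g$, which has dimension at most $p$. Store an orthonormal basis of this span and the coefficients in that basis. Projecting $x$ and mapping the answer back take $O(Dp)$ operations. The construction of $K$ commutes with orthogonal changes of the output coordinates, so the rest of the computation has $D\le p\le Q$.

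The operator $H_a$ acts on forms of degree $\ell$ as an explicit differential operator of order $m$. Its matrix in the normalized monomial basis can be built in time polynomial in $Q$. To maximize $\ip h r$ over $K$, find a top unit eigenvector $u$ of $\Omega^{-1/2}(\sum_ar_aH_a)\Omega^{-1/2}$. Take $\psi=\Omega^{-1/2}u$ if its eigenvalue is positive, and $\psi=0$ otherwise. An approximate eigenvector suffices by Lemma \ref{lem:fw}. The total is $O(Dp)+Q^{O(1)}$. \qed

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:contain}
If $g$ has degree at most $k=2m$ and $\|g\|_\gamma\le1$, then $\mathbb P(g(\xi)\in K)\ge1-2\eta$.
\end{lemma}

\begin{proof}
Write $v=v(\xi)$ and $\psi=\|v\|^{m-\ell}v^{\otimes\ell}$. Then $\psi^{\mathrm T}H_a\psi=g_a(\xi)$ and $\|\psi\|^2=\|v\|^{2m}$. The event $\mathcal E=\{\|\xi\|^2\le d/\eta\}$ has probability at least $1-\eta$, and on it $\|\psi\|^2\le b$. It remains to bound $\psi^{\mathrm T}W\psi=\sum_a\|H_a\psi\|^2$.

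Let $I,I'$ be $m$-subsets with $|I\cap I'|=i$. The vector $G_a^Iv^{\otimes\ell}$ consists of $G_a[v^{\otimes m},\cdot]$ on the factors $I$, and of $v$ on every other factor. Contracting factor by factor gives
\[
\ip{G_a^I\psi}{G_a^{I'}\psi}=\|v\|^{2i-k}\,\bigl\|G_a[v^{\otimes(k-i)},\cdot]\bigr\|_F^2\le\bigl\|G_a[v^{\otimes(k-i)},\cdot]\bigr\|_F^2 ,
\]
since $\|v\|\ge1$ and $2i\le k$. Two independent uniform $m$-subsets meet in $i$ points with probability at most $\binom mi(m/\ell)^i$. Therefore
\begin{equation}\label{eq:W}
\psi^{\mathrm T}W\psi\le\sum_{i=0}^m\binom mi\Bigl(\frac m\ell\Bigr)^i\sum_a\bigl\|G_a[v^{\otimes(k-i)},\cdot]\bigr\|_F^2 .
\end{equation}

We evaluate these $i$-linear forms in the basis $v,e_1,\dots,e_d$ of $V$. Differentiating $G_a[v^{\otimes k}]=g_a(\xi)$ shows that, for $r_1,\dots,r_j\ge1$,
\[
G_a[v^{\otimes(k-j)},e_{r_1},\dots,e_{r_j}]=\frac{(k-j)!}{k!}\,d^{j/2}\,\partial_{r_1}\cdots\partial_{r_j}g_a(\xi).
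\]
The linear map that sends $v$ to $e_0$ and fixes $e_1,\dots,e_d$ has norm at most $1+\|\xi\|/\sqrt d$. On $\mathcal E$ this is at most $2/\sqrt\eta$. So, on $\mathcal E$,
\[
\sum_a\bigl\|G_a[v^{\otimes(k-i)},\cdot]\bigr\|_F^2\le\Bigl(\frac4\eta\Bigr)^i\sum_{j=0}^i\binom ij\Bigl(\frac{(k-j)!}{k!}\Bigr)^2d^j\,\|\nabla^jg(\xi)\|_F^2 .
\]
By \eqref{eq:deriv}, $\E\|\nabla^jg\|_F^2\le k!/(k-j)!$. The right side thus has mean at most $(4(1+d)/\eta)^i\le(8d/\eta)^i$. Substituting into \eqref{eq:W},
\[
\E\bigl[\mathbf 1_{\mathcal E}\,\psi^{\mathrm T}W\psi\bigr]\le(1+8mn/\eta)^m=\eta\nu .
\]
By Markov's inequality, with probability at least $1-2\eta$ we have both $\|\psi\|^2\le b$ and $\psi^{\mathrm T}W\psi\le\nu$. In that case $\psi^{\mathrm T}\Omega\psi\le1$, so $g(\xi)\in K$.
\end{proof}

Write $\omega(K)=\E\sup_{h\in K}\ip zh$ for the Gaussian width.

\begin{lemma}\label{lem:width}
The envelope \eqref{eq:K} has diameter at most $4\sqrt{b\nu}$, and $\omega(K)\le2\sqrt{2b\nu\log(1+Q)}$.
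\end{lemma}

\begin{proof}
Every admissible $\psi$ has $\|\psi\|^2\le2b$ and $\psi^{\mathrm T}W\psi\le2\nu$. By Cauchy--Schwarz, $\sum_a(\psi^{\mathrm T}H_a\psi)^2\le4b\nu$, which bounds the diameter.

We use the following consequence of Lieb's theorem \cite[Corollary 3.3]{tropp}: for a fixed symmetric matrix $H$ and a random symmetric matrix $X$,
\[
\E\tr\exp(H+X)\le\tr\exp\bigl(H+\log\E e^X\bigr).
\]
Let $H_z=\sum_az_aH_a$ and $\lambda>0$. Apply the inequality to one summand at a time, using $\log\E e^{\lambda z_aH_a}=\lambda^2H_a^2/2$. This gives $\E\tr\exp(\lambda H_z-\lambda^2W/2)\le Q$.

Let $\Lambda$ be the positive part of the largest eigenvalue of $H_z-\lambda W/2$. Then $\E e^{\lambda\Lambda}\le1+Q$, and so $\E\Lambda\le\lambda^{-1}\log(1+Q)$. Every admissible $\psi$ satisfies $\psi^{\mathrm T}H_z\psi\le2b\Lambda+\lambda\nu$. Taking expectations and optimizing over $\lambda$ bounds the width.
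\end{proof}

\begin{lemma}\label{lem:fw}
Let $K\ni0$ be compact and convex, with diameter at most $\Delta$. Let $x=s+\sigma z$ with $s$ fixed. For $t\ge1$, iteration \eqref{eq:fw} satisfies
\[
\E\|h^t-s\|^2\le\dist(s,K)^2+2\sigma\omega(K)+8\Delta^2/t .
\]
This holds even if step $i$ is solved only to additive accuracy $\Delta^2/(i+2)$.
\end{lemma}

\begin{proof}
Let $s^*$ be the point of $K$ nearest to $s$. The Frank--Wolfe bound \cite[Theorem 1]{jaggi}, for the objective $\frac12\|x-h\|^2$ and this accuracy, states that $\|x-h^t\|^2\le\min_{h\in K}\|x-h\|^2+8\Delta^2/(t+2)$. Comparing with $s^*$ and expanding the squares gives
\[
\|h^t-s\|^2\le\|s^*-s\|^2+2\sigma\ip z{h^t-s^*}+8\Delta^2/t .
\]
Take expectations, noting that $s^*$ does not depend on $z$.
\end{proof}

\section{Proof of Result \eqref{eq:manifold}}\label{app:manifold}

Let $P_t$ be the heat semigroup generated by the Laplace--Beltrami operator of $M$, with Neumann conditions if there is a boundary. Let $p_t$ be its kernel with respect to $\mu$. Under our assumptions, Wang's Harnack inequality \cite{fywang} states that, for $f\ge0$,
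\[
(P_tf(\xi))^2\le P_t(f^2)(\xi')\,\exp\bigl(d_M(\xi,\xi')^2/2t\bigr).
\]
Integrating over $\xi'$ gives $(P_tf(\xi))^2\le e^{R^2/2t}\int f^2\,d\mu$. By duality,
\begin{equation}\label{eq:harnack}
\|p_t(\xi,\cdot)\|_{L^2(\mu)}^2\le e^{\beta d}\qquad\text{for all }t\ge t_0=R^2/(2\beta d).
\end{equation}

\paragraph{Extrapolation.} Put $t_1=\eps/(8d)$ and $J=\lceil t_0/t_1\rceil$, so that $B=9^J$. Define the polynomial
\[
\pi(u)=\sum_{j=J}^{2J}\binom{2J}ju^j(1-u)^{2J-j}=\sum_{j=J}^{2J}c_ju^j .
\]
Expanding the products shows that $\sum_j|c_j|\le3^{2J}=B$. For $u\in[0,1]$, the number $1-\pi(u)$ is the probability that a binomial variable with parameters $2J$ and $1-u$ exceeds $J$. By Markov's inequality, it is at most $2(1-u)$. Hence $(1-\pi(e^{-t_1\lambda}))^2\le2t_1\lambda$ for all $\lambda\ge0$. The spectral theorem and the bound $\|\nabla s\|_F^2\le d$ give
\begin{equation}\label{eq:extrap}
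\int\|s-\pi(P_{t_1})s\|^2\,d\mu\le2t_1\int\|\nabla s\|_F^2\,d\mu\le\eps/4 .
\end{equation}

\paragraph{Sampling.} The operator $\pi(P_{t_1})$ has kernel $\Theta=\sum_jc_j\,p_{jt_1}$, and every time $jt_1$ in this sum is at least $t_0$. For each $\xi$, \eqref{eq:harnack} gives
\[
\|\Theta(\xi,\cdot)\|_{L^1(\mu)}\le B,\qquad\|\Theta(\xi,\cdot)\|_{L^2(\mu)}^2\le B^2e^{\beta d}.
\]
Write $s_i=s(\xi_i)$, and let $\tilde s=N^{-1}\sum_i\Theta(\xi,\xi_i)s_i$. Given $\xi$, this vector has mean $\pi(P_{t_1})s(\xi)$ and total variance at most $B^2e^{\beta d}/N\le\eps/8$. With \eqref{eq:extrap}, this gives $\E\|\tilde s-s(\xi)\|^2\le3\eps/8$.

By Chebyshev's inequality, $N^{-1}\sum_i|\Theta(\xi,\xi_i)|\le2B$ except with probability $e^{\beta d}/N\le\eps/8$. When this bound holds, $\tilde s\in K$. Otherwise we use $0\in K$. It follows that $\E\dist(s(\xi),K)^2\le\eps/2$.

\paragraph{Optimization.} The set $K$ has diameter at most $4B$, and $\omega(K)\le2B\sqrt{2\log2N}$. Lemma \ref{lem:fw} gives
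\[
\E\|h^t-s(\xi)\|^2\le\frac\eps2+4\sigma B\sqrt{2\log2N}+\frac{128B^2}{t}\le\eps . \qquad\qed
\]

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Define $s(0)=0$ and
\[
s(\xi)=\frac L{\sqrt q}\,\min\Bigl\{\frac{\|\xi\|}{\sqrt d},\,1-d^{-1/4}\Bigr\}\Bigl(\frac{\xi}{\|\xi\|}\Bigr)^{\otimes q}.
\]
Its derivative has norm at most $L/\sqrt d$ in tangential directions and at most $L/\sqrt{qd}$ in the radial direction. The images of these directions are orthogonal, so $s$ is an $L$-family. Let $a=(1-d^{-1/4})L/\sqrt q$. The law of $s(\xi)$ is within $o(1)$, in total variation, of the law of $a\,u^{\otimes q}$ with $u$ uniform on the unit sphere.

Let $J=\lceil\log d\rceil$, and take a tensor PCA instance with $\lambda=\sqrt{2J}\,a/\sigma$. Mix it with $2J-1$ fresh noise tensors by an orthogonal matrix whose first column is constant. This is Gaussian cloning \cite{bbh}. It gives $2J$ copies with independent noise and signal strength $a/\sigma$.

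Group the copies into pairs. Apply $O^{\otimes q}$ to both members of each pair, with an independent Haar rotation $O$ for each pair, and multiply by $\sigma$. We obtain $J$ independent pairs $(x,x')$. Under the null they are pure noise. Under the alternative, the two members share a signal $a\,u^{\otimes q}$ with $u$ uniform on the sphere.

Suppose a test has error probabilities summing to at most $1-\eps$. Its output on $x$ is a bounded statistic whose means under the two hypotheses differ by at least $\eps-o(1)$.

Suppose instead that an estimator has mean squared error at most $L^2/q-\eps$. Projecting onto the unit ball does not increase the error, so we may assume $\|\hat s\|\le1$. Then $2\E\ip{\hat s}s\ge\E\|s\|^2-\E\|\hat s-s\|^2\ge\eps-o(1)$. The statistic $\ip{\hat s(x)}{x'}$ has mean zero under the null and mean at least $\eps/2-o(1)$ under the alternative. Its variance is at most $1+\sigma^2\le2$.

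In either case, average the statistic over the $J$ pairs and threshold midway between the two means. By Chebyshev's inequality, both error probabilities tend to zero. Choose $\delta'>\delta$ and $\alpha'>\alpha$ such that $\alpha'<\delta'+q(1-\delta')/2$. For large $d$, the cost is at most $\exp(d^{\delta'})$ and $\lambda^2\le d^{\alpha'}$. This contradicts the hypothesis. \qed

\end{document}
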